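# Relative Weak Convexity of Definable Paraconvex Functions: Optimal Bregman Growth and Tube Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of projected subgradient methods by Rahimi and Ahookhosh needs a kernel that convexifies the objective and whose Bregman distance grows at most like $\operatorname{dist}^{1+\theta}$ away from the solution set. We determine what the best kernel can achieve, over compact convex feasible sets, for objectives that are $\nu$-paraconvex ($0<\nu<1$) and definable in an o-minimal structure. If the solution set is a compact $C^3$ manifold of codimension $m\ge1$, every exponent $\theta<\nu/(\nu+m(1-\nu))$ is attained, whatever the ambient dimension. Every larger exponent fails for some sharp semialgebraic objective. For arbitrary solution sets in $\mathbb R^n$, a fixed definable nonconvex part and sharpness constant $\mu\downarrow0$, the widest initialization tube provided by a kernel has worst-case radius $\mu^{1+n(1-\nu)/\nu}$, up to an arbitrarily small change of exponent. The same problems have no nonoptimal stationary point within distance of order $\mu^{1/\nu}$. The endpoint exponents are left open.

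**Keywords:** Relative weak convexity, Paraconvexity, Bregman distance, Sharpness, O-minimal structures.

## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}f(x)\tag{1.1}$$
in the following setting.

**Assumption 1.1 (Basic assumptions).**

- **(a)** The set $\mathcal X\subseteq\mathbb R^n$ is compact and convex.
- **(b)** The set $\mathcal X^*$ of minimizers of $f:\mathbb R^n\to\mathbb R$ is nonempty and contained in $\mathcal X$.
- **(c)** For some $\mu>0$, we have $f(x)-\min f\ge\mu\operatorname{dist}(x;\mathcal X^*)$ on $\mathcal X$.

A *kernel for (1.1)* is a Legendre function $h$ such that $\mathcal X\subseteq\operatorname{int}\operatorname{dom}h$ and $f+h$ is convex on $\mathcal X$. This is the relative weak convexity of Rahimi and Ahookhosh [9], with their constant $\rho$ absorbed into $h$. They also impose the local Bregman growth condition: for some $\theta\in(0,1]$ and $G>0$,
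$$\inf_{y\in\operatorname{proj}_{\mathcal X^*}(x)}D_h(y,x)\le G\operatorname{dist}^{1+\theta}(x;\mathcal X^*)\quad\text{for }x\in\mathcal X\text{ with }\operatorname{dist}(x;\mathcal X^*)<(\mu/G)^{1/\theta}.\tag{1.2}$$
Their convergence theorems apply to starting points in the tube around $\mathcal X^*$ of radius
$$R_\beta=(\beta\mu/G)^{1/\theta},\qquad 0<\beta<1.\tag{1.3}$$
The kernel does not appear in the iteration itself. It is therefore natural to ask how far the exponent and the tube can be improved by choosing it well.

For weakly convex functions, the quadratic kernel gives $\theta=1$ and the tube of Davis et al. [3]. For $\nu$-paraconvex functions, subgradient methods were analyzed without kernels in [11]. Rolewicz showed that multiples of $\|\cdot\|^{1+\nu}$ need not convexify such functions; see [11, Section 1]. Without further structure, no $C^1$ function need do so [2, Section 2.1]. Even a $C^1$ difference of convex functions need not be a difference of convex $C^1$ functions [7]. Explicit kernels are known for particular models, such as deep low-rank factorization, whose minimizers form a compact manifold [10]. We know of no earlier work that optimizes (1.2) or (1.3) over all kernels.

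### 1.1 Contribution

Fix $\nu\in(0,1)$ and set
$$\gamma_m:=\frac{\nu}{\nu+m(1-\nu)}.$$

**(i) The optimal growth exponent.** Let $f$ be definable and $\nu$-paraconvex, and let $\mathcal X^*$ be a compact $C^3$ manifold of codimension $m\ge1$. Then every $\theta<\gamma_m$ is attained in (1.2). For all $1\le m\le n$ and $\theta>\gamma_m$, we construct a semialgebraic problem of this kind for which no kernel attains $\theta$ (Theorem 5.1). The ambient dimension disappears because (1.2) tests only directions normal to $\mathcal X^*$.

**(ii) The optimal tube.** Let $f$ be a fixed definable $\nu$-paraconvex function plus an arbitrary convex function. For any solution set, any $\gamma<\gamma_n$ and fixed $\beta$, some kernel gives $R_\beta$ of order $\mu^{1/\gamma}$ as $\mu\downarrow0$. For $\gamma_n<\gamma<1$, there is a semialgebraic family in which every kernel and every exponent give $R_\beta=O(\mu^{1/\gamma})$ (Theorem 5.2).

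For $\nu=1/2$, the critical exponent is $1/(m+1)$ and the critical radius is $\mu^{n+1}$, whereas the stationary-point-free radius is at least of order $\mu^2$.

### 1.2 Organization

Section 2 collects the tools. Section 3 constructs the kernels, and Section 4 constructs the example. Section 5 proves the two optimality theorems, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ and $H[v]=\langle Hv,v\rangle$. The second derivative of a map $X$ in direction $a$ is $D^2X[a]$. The open ball is $\mathbb B(x;\ell)$, and $\operatorname{osc}_\ell\nabla h$ is the diameter of $\nabla h(\mathbb B(0;\ell))$. A dyadic number is a power of $1/2$. Manifolds have no boundary.

A function is *$\nu$-paraconvex* with constant $K$ if, for all $x,y$ and $t\in[0,1]$,
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+K\min\{t,1-t\}\|x-y\|^{1+\nu}.$$
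A finite paraconvex function on $\mathbb R^n$ is locally Lipschitz [11, Theorem 3.8], and its Fréchet subgradients satisfy
$$f(y)\ge f(x)+\langle p,y-x\rangle-K\|y-x\|^{1+\nu},\qquad p\in\partial f(x).\tag{2.1}$$
Functions with $\nu$-Hölder gradient are $\nu$-paraconvex, and suprema preserve the constant $K$. A Lipschitz paraconvex function stays paraconvex after composition with an inner map, or a nondecreasing outer function, whose derivative is bounded and Lipschitz.

### 2.2 Definable sets

"Definable" refers to a fixed o-minimal expansion of the real field; semialgebraic sets are always definable. We use monotonicity, $C^2$ cell decomposition and dimension theory from [4]. We also need the uniform version, due to Pila and Wilkie, of the parametrization theorem of Yomdin [12] and Gromov [5].

**Fact 2.1 (Parametrization [8, Section 5]).** Let $(Z_w)$ be a uniformly bounded definable family of nonempty sets of dimension at most $n$, and let $N\in\mathbb N$. Each $Z_w$ is the union of the images of $C^N$ maps $(0,1)^n\to Z_w$ whose partial derivatives of orders $1,\dots,N$ are bounded by $1$. The number of maps is bounded independently of $w$, and they depend definably on $w$.

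### 2.3 Subpolynomial losses

Let $r\downarrow0$ be a scale. We write $a\lessapprox b$ if, for every $\varepsilon>0$, we have $a\le r^{-\varepsilon}b$ for all small $r$, uniformly in all other indices and variables.

A map depending on $r$ is *moderate* if it is defined on a cube of side $\gtrapprox1$ and, for each fixed $j$, it is $C^j$ for small $r$ with $C^j$ norm $\lessapprox1$. Trading high smoothness for small losses in this way goes back to [12]; see also [6].

**Lemma 2.2 (Moderate maps).**

- **(a)** If $g$ is moderate and $\|g\|\lessapprox\delta$, where $\delta\ge r^C$ for a fixed $C$, then $g/\delta$ is moderate.
- **(b)** A moderate map whose Jacobian at the center of its cube is the identity has a moderate local inverse.

*Proof.* (a) Interpolation on subcubes of side $r^\varepsilon$ gives
$$\|D^jg\|_\infty\le C_N\big(r^{-j\varepsilon}\|g\|_\infty+r^{(N-j)\varepsilon}\|D^Ng\|_\infty\big).$$
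Take $N$ large, and then let $\varepsilon\downarrow0$.

(b) The Jacobian stays close to the identity on a cube of side $\gtrapprox1$. The inverse function theorem and the chain rule give the claim. ∎

## 3 Construction of kernels

In this section $1\le m\le n$, $x=(u,z)\in\mathbb R^{n-m}\times\mathbb R^m$, and $A=\operatorname{diag}(I_{n-m},\lambda I_m)$ with $0<\lambda\le1$. If $k$ has slope of order one, then $k\circ A$ has slope only of order $\lambda$ in the variable $z$.

### 3.1 Convex functions adapted to a definable set

**Proposition 3.1 (Adapted convex functions).** Let $(Z_w)$ be a uniformly bounded definable family of nonempty compact subsets of $\mathbb R^n\times\mathbb R^{n'}$ of dimension at most $n$. For all small $r$, all $w$ and all $\lambda\in[r,1]$, there is a convex $k\in C^2(\mathbb R^n)$ with
$$\|\nabla k\|\lessapprox1,\qquad\|\nabla^2k\|\lessapprox(\lambda r)^{-1},$$
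and the following property.

For each point $(x,x^\dagger)\in Z_w$ there are numbers $2\ge\delta_1\ge\dots\ge\delta_n\ge\lambda r$, a moderate map $\Phi=(X,X^\dagger)$ into $Z_w$, and a moderate map $Y$ into $\mathbb R^n$. Both maps are defined on one cube centered at $0\in\mathbb R^n$ and satisfy, with $B:=DY(0)$:

- **(a)** $\Phi(0)=(x,x^\dagger)$ and $\|Y-X\|\le r$;
- **(b)** $AB=U\operatorname{diag}(\delta_j)$ for a matrix $U$ with $\|U^{\pm1}\|\lessapprox1$;
- **(c)** $\|A\,D^2Y(0)[a]\|\lessapprox\sum_j\delta_ja_j^2\le\nabla^2k(Ax)[ABa]$ for all $a\in\mathbb R^n$.

*Proof.* **Step 1: charts with stable singular values.** Fix $N$ and apply Fact 2.1 with order $N+1$. Extend the maps to the closed cube, subdivide it, and substitute $(t^3-3t+2)/4$ in each variable. This polynomial maps both $[-1,1]$ and $[-2,2]$ onto $[0,1]$.

Thus each set in a uniformly bounded definable family of compact sets of dimension at most $n$ has boundedly many *charts*. These map $[-2,2]^n$ into the set, have bounded $C^N$ norms and Jacobians of norm at most $1$, and cover the set already from $[-1,1]^n$.

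For a chart $\Phi=(X,X^\dagger)$ of $Z_w$, let $s_j(t)\in[\lambda r,2]$ be the $j$th largest singular value of $A[DX(t)\ \ rI]$. Put
$$E_j=\{t\in[-1,1]^n:\ s_j(t)\le r^{1/N}\max s_j\}.$$
Cover each nonempty $E_j$ by charts $\phi$, add the maps $\Phi\circ\phi$ to the list, and repeat with the new maps.

Passing from $\Phi$ to $\Phi\circ\phi$ increases none of the numbers $\max s_i$, and multiplies $\max s_j$ by at most $r^{1/N}$. The process therefore stops after $3nN$ generations. Each generation is definable in $(w,r,\lambda)$, so the number of maps and their $C^N$ norms are bounded by a constant $C_N$. Every point of $Z_w$ equals $\Phi(t)$ for a listed map and a *good* parameter $t\in[-1,1]^n\setminus\bigcup_jE_j$.

Let $N=N(r)\to\infty$ so slowly that $C_N\le\log(1/r)$. Then there are $\lessapprox1$ maps, all are moderate, and $\max s_j\lessapprox s_j(t)$ at good parameters.

**Step 2: triangular coordinates.** Fix a good $t_0$ and put $\delta_j=s_j(t_0)$. On the unit ball around $(t_0,0)\in\mathbb R^{2n}$, define $Y(t,t')=X(t)+rt'$ and $\Psi=AY$. After isometries of the source and target of $\Psi$, we have $\Psi(0)=0$ and $D\Psi(0)=[\operatorname{diag}(\delta_j)\ \ 0]$. The $j$th singular value of $D\Psi$ is $\lessapprox\delta_j$ everywhere.

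We claim that a moderate change of variables with moderate inverse gives
$$\Psi_i(y)=\delta_iy_i+\vartheta_i(y_1,\dots,y_{i-1}),\qquad\|\partial_i\Psi\|\lessapprox\delta_i\qquad(1\le i\le n).\tag{3.1}$$
Suppose the first identity holds for $i<j$. For $l,l'\ge j$, the minor of $D\Psi$ with rows $1,\dots,j-1,l$ and columns $1,\dots,j-1,l'$ equals $\delta_1\cdots\delta_{j-1}\partial_{l'}\Psi_l$. Its modulus is $\lessapprox\delta_1\cdots\delta_j$, so $\|\partial_{l'}\Psi\|\lessapprox\delta_j$ for $l'\ge j$.

By Lemma 2.2(a), the function
$$\tilde y_j=\big(\Psi_j(y)-\Psi_j(y_1,\dots,y_{j-1},0)\big)/\delta_j$$
is moderate, and its differential at $0$ is $dy_j$. By Lemma 2.2(b), it can replace $y_j$. This gives the first identity in (3.1) by induction. The same minors, computed in the final coordinates, give the second. In particular, $\Psi$ depends only on $y_1,\dots,y_n$.

**Step 3: a convex function for (3.1).** Write $\vartheta_i=\sum_{l<i}\vartheta_{il}$, where
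$$\vartheta_{il}=\vartheta_i(y_1,\dots,y_l,0)-\vartheta_i(y_1,\dots,y_{l-1},0).$$
Each $\vartheta_{il}/\delta_l$ is moderate. Multiply it by a moderate cutoff in $y_1,\dots,y_l$ that is supported in the cube and equals $1$ on the concentric half cube. We may assume the cube lies in $[-1,1]^n$.

This extends $\Psi$ from the half cube to a triangular diffeomorphism of $\mathbb R^n$. The matrix $U=D\Psi\operatorname{diag}(\delta_j)^{-1}$ is lower triangular with unit diagonal, and $\|U^{\pm1}\|\lessapprox1$. With $q_l(a)=\delta_l(1+y_l^2)^{-3/2}a_l^2$, we also have
$$|D^2\Psi_i[a]|\lessapprox\sum_{l<i}q_l(a).\tag{3.2}$$

Regard $\psi=(\delta_iy_i)_i$ as a function of the point $\Psi(y)$. For $v=D\Psi\,a$, differentiation gives $D\psi=U^{-1}$ and $D^2\psi[v]=-U^{-1}D^2\Psi[a]$. Hence $|D^2\psi_i[v]|\le C\sum_{l<i}q_l(a)$ with $C\lessapprox1$.

On the target space, define
$$k_0=0,\qquad k_i=(\delta_i^2+\psi_i^2)^{1/2}+(C+1)k_{i-1}.$$
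By induction,
$$\sum_{l\le i}q_l(a)\le\nabla^2k_i[v]\lessapprox\sum_{l\le i}q_l(a)\lessapprox\|v\|^2/\delta_n,\qquad\|\nabla k_i\|\lessapprox1.$$

**Step 4: covering.** The quarter cube in the coordinates of Step 2 contains a ball of radius $\gtrapprox1$ around $(t_0,0)$. So $\lessapprox1$ choices of $t_0$ cover all points $(t,0)$ with $t$ good. Let $k$ be the sum of the corresponding functions $3k_n$ over all listed maps.

Given a point of $Z_w$, choose its good parameter and a quarter cube containing it. Freeze the last $n$ coordinates and translate the first $n$. Properties (a)–(c) follow from Step 3 and (3.2). ∎

### 3.2 A kernel with controlled normal derivative

**Theorem 3.2 (Kernel along a subspace).** Let $f$ be definable, Lipschitz and $\nu$-paraconvex on a closed ball $S\subset\mathbb R^{n-m}\times\mathbb R^m$ centered at $0$, and let $0<\gamma<\gamma_m$. There is a convex $h\in C^1(\mathbb R^n)$ such that $f+h$ is convex on $S$ and
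$$\|\nabla_zh(u,z)-\nabla_zh(u,0)\|\le C\|z\|^\gamma\quad\text{on }S.\tag{3.3}$$
Moreover, $\nabla h$ is Hölder continuous on $S$ with some positive exponent.

*Proof.* Rescale so that $S$ is the unit ball. Put
$$Q=\frac{1+\nu}{1-\nu},\qquad Q_0=1+\frac{2m\gamma}{1-\gamma},\qquad e_*=\tfrac13Q^{-n-1}.$$
The hypothesis $\gamma<\gamma_m$ says exactly that $Q_0<Q$. Fix a rational $\kappa>0$ that is sufficiently small compared with $(Q-Q_0)e_*$. Constants in $O(\kappa)$ will depend only on $n$ and $\nu$. Let $\Omega\subset\operatorname{int}S$ be the definable open set, of full measure, on which $f$ is $C^2$.

**Step 1: comparison with weakly convex functions.** Consider the finitely many pairs $\alpha,\alpha'\in\kappa\mathbb N\cap(0,1]$ with $\alpha\le\alpha'\le Q\alpha$. For each pair put $\tau=r^{\alpha'}$, $s=r^{Q\alpha-\alpha'}\le1$, and
$$g(x')=\sup_{x\in\Omega}\Big\{f(x)+\langle\nabla f(x),x'-x\rangle-\tfrac12r^{-2\alpha}\|x'-x\|^2\Big\}.$$
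Then $g+\frac12r^{-2\alpha}\|\cdot\|^2$ is convex on $\mathbb R^n$. By (2.1), $0\le g-f\le Cr^{2Q\alpha}=Cs^2\tau^2$ on $S$.

For $x\in\Omega$ and $p=\nabla f(x)$, let $\hat x$ be the unique minimizer of $g-\langle p,\cdot\rangle+\tau^{-2}\|\cdot-x\|^2$. Set $\hat f=g(\hat x)$ and $\hat p=p-2\tau^{-2}(\hat x-x)\in\partial g(\hat x)$. The definitions of $g$ and $\hat x$ give
$$-\tfrac12\tau^{-2}\|\hat x-x\|^2\le\hat f-f(x)-\langle p,\hat x-x\rangle\le Cs^2\tau^2-\tau^{-2}\|\hat x-x\|^2.$$
As in the Brøndsted–Rockafellar theorem [1], it follows that
$$\|\hat x-x\|+|\hat f-f(x)|\le Cs\tau^2,\qquad\|\hat p-p\|\le Cs.\tag{3.4}$$

Let $Z_{r,\ell}$ be the closure of the set of tuples
$$\big(x,\nabla f(x),f(x),(\hat x,\hat p,\hat f)_{\alpha,\alpha'}\big),\qquad x\in\Omega,\quad\|z\|\le\ell.$$
This family satisfies the hypotheses of Proposition 3.1.

**Step 2: the kernel.** For small dyadic $r$ and dyadic $\ell\in[r,1]$, let $k=k_{r,\ell}$ be given by Proposition 3.1 with $\lambda=\ell^\gamma$. If $\ell=r$, put $\tilde k=k$.

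If $\ell>r$, we smooth $k$ near $\{z=0\}$ by a regularized maximum. Let $1\le L\lessapprox1$ bound $\|\nabla k\|$, and let $\bar k$ be a mollification of $k$ at radius $\epsilon=\lambda\ell$. Fix smooth convex functions $\chi$ and $\varpi$ with bounded first and second derivatives such that:

- $\chi(z)\le-3$ for $\|z\|\le\frac14$, and $\chi(z)\ge3$ for $\|z\|\ge\frac12$;
- $\varpi(t)=\max\{t,0\}$ for $|t|\ge1$.

Set
$$\tilde k=\bar k+L\epsilon\,\varpi\Big(\frac{k-\bar k}{L\epsilon}+\chi(z/\epsilon)\Big).$$
This is a convex nondecreasing function of the two convex functions $\bar k$ and $k+L\epsilon\chi(z/\epsilon)$, so it is convex.

Put $h_{r,\ell}=\tilde k\circ A$. If $\ell>r$, it equals $\bar k\circ A$ for $\|z\|\le\ell/4$, and its Hessian dominates that of $k\circ A$ for $\|z\|\ge\ell/2$. In all cases $\|\nabla h_{r,\ell}\|\lessapprox1$, $\|\nabla^2h_{r,\ell}\|\lessapprox r^{-2}$, and
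$$\|\nabla_zh_{r,\ell}(u,z)-\nabla_zh_{r,\ell}(u,0)\|\lessapprox\lambda\min\{1,\|z\|/\ell\}\le\|z\|^\gamma.$$
Consequently
$$h=\sum_{r,\ell}r^\kappa h_{r,\ell}+\gamma^{-1}\|z\|^{1+\gamma}+\Lambda\|x\|^2$$
is convex, has Hölder gradient on $S$, and satisfies (3.3).

It suffices to find $\Lambda$ such that, for all $x\in\Omega$ with $z\ne0$ and all $v=(v_u,v_z)$,
$$\nabla^2f(x)[v]+\sum_{r,\ell}r^\kappa\nabla^2h_{r,\ell}(x)[v]+\|z\|^{\gamma-1}\|v_z\|^2+\Lambda\|v\|^2\ge0.\tag{3.5}$$
Indeed, $f$ is piecewise $C^2$ on every segment, and paraconvexity makes the jumps of its derivative nonnegative. By Fubini's theorem, (3.5) gives convexity of $f+h$ on almost every line in each direction. Continuity gives it on all lines.

**Step 3: selection of a scale.** Suppose no $\Lambda$ works. Then there is a sequence of pairs $(x,v)$ with $v\to0$ such that $H=\nabla^2f(x)$ satisfies
$$H[v]=-1,\qquad\|v_z\|\le\|z\|^{(1-\gamma)/2},\qquad\nabla^2h_{r,\ell}(x)[v]\le r^{-\kappa}\quad\text{for all }r,\ell.\tag{3.6}$$
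We suppress the sequence index and pass to subsequences freely.

Let $\Theta(t)$ be the contribution to $H[v]$ of the eigenvalues of modulus at most $t^{-2}$. Splitting a vector $v'$ along the same eigenspaces gives
$$|H[v']-\Theta(t)|\le\big(t\|Hv'\|+t^{-1}\|v-v'\|\big)^2.\tag{3.7}$$
Here the large eigenvalues contribute at most $t^2\|Hv'\|^2$. The small ones contribute at most $2\|Hv'\|\|v-v'\|+t^{-2}\|v-v'\|^2$.

List the eigenvalue moduli that are at least $2$ in increasing order. Start a new group whenever a modulus exceeds the $Q$th power of its predecessor. Since $v\to0$, some group contributes at most $-1/(2n)$ to $H[v]$. Its extreme moduli satisfy $M_+\to\infty$ and $M_-\le M_+\le M_-^{Q^{n-1}}$.

Choose dyadic $r\to0$ with $M_+^Q=r^{-2/3+o(1)}$. Write $\operatorname{ord}\xi=\lim\log\xi/\log r$, so that quantities of positive order tend to zero. Define $e_\pm$ by $\operatorname{ord}M_\pm=-2e_\pm$. Then $e_-/Q\ge e_*$, $Qe_+=1/3$, and eventually
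$$\Theta(r^{b''})-\Theta(r^{b'})\le-\frac1{2n}\qquad\text{for fixed }b'\in(e_-/Q,e_-),\ b''\in(e_+,Qe_+).\tag{3.8}$$

Let $\ell$ be the least dyadic number with $\ell\ge\max\{\|z\|,r\}$. Apply Proposition 3.1 at the point of $Z_{r,\ell}$ over $x$. Write $\Phi=(X,P,F,(\hat X,\hat P,\hat F)_{\alpha,\alpha'})$ and $v=Ba$. Derivatives are taken at $0$ unless stated otherwise. Since $P=\nabla f\circ X$ near $0$, (3.6) and Lemma 2.2 give
$$H\,DX=DP,\qquad\sum_j\delta_ja_j^2\le r^{-\kappa},\qquad\|DX-B\|+\|D^2X-D^2Y\|\lessapprox r.\tag{3.9}$$
Lemma 2.2 also shows that all derivatives of the $z$-component of $Y$ are $\lessapprox\ell$.

Put $b_*=\frac{1-\gamma}2\operatorname{ord}\ell$. Then
$$\|v_z\|\lessapprox r^{b_*},\qquad\ell\lessapprox r^{2b_*},\qquad m\operatorname{ord}\lambda=(Q_0-1)b_*.\tag{3.10}$$

**Step 4: the role of the codimension.** Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B$, and let $\tilde a_j$ be the coordinates of $a$ in the basis of right singular vectors. Define
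$$d_j=\tfrac12\operatorname{ord}\sigma_j,\qquad d_j'=\tfrac12\operatorname{ord}\delta_j,\qquad l_j=\max\{0,-\operatorname{ord}(\sigma_j^{1/2}|\tilde a_j|)\}.$$
Since $\|v\|\le1$ and $\|A\|\le1$, we have $0\le l_j\le d_j\le d_j'\le1$. Since $\det A=\lambda^m$, the set $\mathcal E=\bigcup_j[d_j,d_j']$ satisfies
$$2|\mathcal E|\le2\sum_j(d_j'-d_j)=m\operatorname{ord}\lambda.\tag{3.11}$$
Consider the maximum of tent functions
$$\mathcal K(b)=\max_j\,(l_j-|b-d_j|).$$

*Claim.* We have $\mathcal K(b)\le\kappa/2$ if $b\le b_*$. The same holds if $b\notin\mathcal E$ and $\mathcal K'(b)=-1$.

Put $t=r^b$. For the first assertion, write $a=a'+a''$, where $a'$ keeps the coordinates $a_j$ with $\delta_j\ge t^2$. By (3.9),
$$\|a'\|\le r^{-\kappa/2}/t,\qquad\|ABa''\|\lessapprox r^{-\kappa/2}t.$$
By (3.10), the $z$-component of $Ba''=v-Ba'$ is $\lessapprox r^{b_*}+\ell\|a'\|\lessapprox r^{-\kappa/2}t$. Thus
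$$|\tilde a_j|\min\{t,\sigma_j/t\}\le t\|a'\|+\|Ba''\|/t\lessapprox r^{-\kappa/2},$$
which proves the first assertion.

For the second, let $i=\#\{j:d_j<b\}\ge1$. Since $b\notin\mathcal E$, we have $d_i'<b$, and $d_j>b$ for $j>i$. Let $\Pi$ be the orthogonal projection onto the first $i$ right singular vectors, and $\Pi'$ the one onto the first $i$ coordinates.

Every vector $e$ satisfies $\|\Pi'e\|\lessapprox\|Be\|/\delta_i$. As the ranks agree, $\|\Pi-\Pi'\|=\|\Pi'(I-\Pi)\|\to0$. Therefore
$$t\|\Pi a\|\le2t\|\Pi'a\|+2t\|\Pi'(I-\Pi)a\|\lessapprox r^{-\kappa/2}+\|B(I-\Pi)a\|/t.$$
Since $\mathcal K'(b)=-1$, only indices $j\le i$ attain the maximum defining $\mathcal K(b)$. If $\mathcal K(b)>\kappa/2$, the left side has order $-\mathcal K(b)$, while both terms on the right have larger order. This is impossible, and the claim follows.

Let $I=[\underline b,\overline b]$ be a connected component of $\{\mathcal K\ge0\}$, possibly a single point. The function $\mathcal K$ vanishes at its ends and has slope $-1$ on half of its length. Each side of each tent takes values in $[0,\kappa/2]$ on a set of length at most $\kappa/2$. The claim gives
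$$|I|\le2|\mathcal E\cap I|+n\kappa,\qquad|I\cap(-\infty,b_*]|\le n\kappa.\tag{3.12}$$
There are two cases:

- **(i)** $\underline b\ge b_*-n\kappa$, and then $m\operatorname{ord}\lambda\le(Q_0-1)\underline b+O(\kappa)$;
- **(ii)** $\underline b<b_*-n\kappa$, and then $\overline b<b_*$ and $|I|\le n\kappa$.

In both cases, (3.11), (3.12) and the choice of $\kappa$ yield
$$\overline b\le Q_0\underline b+O(\kappa)<Q\max\{\underline b,e_*\}.\tag{3.13}$$

**Step 5: reduction to one component.** Call $b$ *free* if $\mathcal K(b)<0$. By (3.13), we can choose $b'$ and $b''$ in (3.8) to be free.

For a free $b\in[b',b'']$, let $a^b$ keep the singular coordinates $\tilde a_j$ with $d_j<b$, and put $v^b=DX\,a^b$. Then
$$\operatorname{ord}\|a^b\|>-b,\qquad\operatorname{ord}\|B(a-a^b)\|>b.\tag{3.14}$$
Since $b<1/3$, (3.7) and (3.9) imply $H[v^b]=\Theta(r^b)+o(1)$.

We also have $\sum_j\delta_j(a^b_j)^2\lessapprox r^{-\kappa}$. For $\delta_j\le r^{2b}$, this follows from the first part of (3.14). For $\delta_j>r^{2b}$, use (3.9) and
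$$\delta_j(a_j-a_j^b)^2\lessapprox\|B(a-a^b)\|^2/\delta_j\le1.$$

Separate the components in $(b',b'')$ by free points. If $I$ lies between successive chosen points $b^-<b^+$, put $a^I=a^{b^+}-a^{b^-}$ and $v^I=DX\,a^I$. Then
$$\|a^I\|\lessapprox r^{-\overline b},\qquad\|v^I\|\lessapprox r^{\underline b},\qquad\|A\,D^2Y[a^I]\|\lessapprox r^{-\kappa},\tag{3.15}$$
where the last bound uses Proposition 3.1(c).

The cross term satisfies $|\langle Hv^{b^-},v^I\rangle|\lessapprox r^{\underline b-b^-}$ and tends to zero. Hence (3.8) gives
$$\sum_IH[v^I]\le-\frac1{2n}+o(1).$$
There are at most $n$ terms. We reach a contradiction by proving $H[v^I]\ge-o(1)$ for each.

**Step 6: the estimate for one component.** Choose multiples of $\kappa$ with $\alpha\in[\underline b-\kappa,\underline b)$ and $\alpha'\in[\overline b,\overline b+\kappa)$. Since $\underline b\ge e_*$, (3.13) gives
$$\operatorname{ord}s=Q\alpha-\alpha'=(Q-1)\underline b-|I|+O(\kappa)\ge(Q-Q_0)e_*-O(\kappa)>\kappa.\tag{3.16}$$
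So this is one of the pairs from Step 1. Moreover, $\alpha'<1/2$ and $\|a^I\|\lessapprox1/\tau$.

Put $\Delta=\hat X-X$ and $\xi=\hat P-P$. By (3.4) and Lemma 2.2, all derivatives of $\Delta$ and $\hat F-F$ are $\lessapprox s\tau^2$.

The subgradient inequalities for $f$ and $g$ pass to the closure $Z_{r,\ell}$. Applied to nearby parameters, they give, throughout the cube,
$$\partial_jF=\langle P,\partial_jX\rangle,\qquad\partial_j\hat F=\langle\hat P,\partial_j\hat X\rangle,\qquad\langle D\hat P\,e,D\hat X\,e\rangle\ge-r^{-2\alpha}\|D\hat X\,e\|^2.$$
Thus the functions
$$\langle\xi,\partial_jX\rangle=\partial_j(\hat F-F)-\langle\hat P,\partial_j\Delta\rangle\tag{3.17}$$
and their derivatives are $\lessapprox s\tau^2$. Now expand
$$H[v^I]=\langle D\hat Pa^I,D\hat Xa^I\rangle-\langle D\hat Pa^I,D\Delta\,a^I\rangle-D\big(\langle\xi,DXa^I\rangle\big)a^I+\langle\xi,D^2X[a^I]\rangle.$$
The first term is at least $-o(1)$, because $r^{-\alpha}\|D\hat Xa^I\|\lessapprox r^{\underline b-\alpha}+r^{(Q-1)\alpha}$. The next two have modulus $\lessapprox s$. In the last, replacing $X$ by $Y$ costs $o(1)$. It remains to show that $\langle\xi,D^2Y[a^I]\rangle\to0$.

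In Case (ii), the $u$-component of $D^2Y[a^I]$ is $\lessapprox r^{-\kappa}$ by (3.15). Its $z$-component is $\lessapprox\ell r^{-2\overline b}\lessapprox1$. The conclusion follows from $\|\xi\|\le Cs$ and (3.16).

In Case (i), (3.9) and (3.17) give $\|B^T\xi\|\lessapprox s\tau^2$. Put
$$N_0=I_n+\tau^{-4}BB^T,\qquad N_1=A^{-2}+\tau^{-4}BB^T,\qquad W^2=\det N_1/\det N_0.$$
Since $N_1\succeq N_0$, we have $N_1\preceq W^2N_0$. Hence $\|A^{-1}\xi\|\lessapprox Ws$. Expressing the determinants through the singular values of $B$ and $AB$ gives
$$\operatorname{ord}W=-m\operatorname{ord}\lambda+2\sum_j\big(\min\{\alpha',d_j'\}-\min\{\alpha',d_j\}\big)\ge-m\operatorname{ord}\lambda+|I|-n\kappa,$$
by (3.12). Combining this with (3.15) and (3.16), the length $|I|$ cancels:
$$\operatorname{ord}|\langle\xi,D^2Y[a^I]\rangle|\ge(Q-1)\underline b-m\operatorname{ord}\lambda-O(\kappa)\ge(Q-Q_0)e_*-O(\kappa)>0.$$
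This proves (3.5) and the theorem. ∎

## 4 A function that needs large kernels

The example has a negative Hessian direction inside a thin horn. Lines in that direction leave the horn quickly, which preserves paraconvexity. A kernel, however, must correct the Hessian throughout the horn.

**Proposition 4.1 (The horn example).** Let $n\ge1$ and $\gamma_n<\gamma<1$. There is a semialgebraic, Lipschitz, $\nu$-paraconvex function $f_0:\mathbb R^n\to[0,\infty)$ with the following properties.

- **(a)** It vanishes on $\{te_1:t\le0\}$, and it is a positive constant near a point $\bar x=s_0e_1$ with $0<s_0<1$.
- **(b)** There are $c_0>0$ and $\ell_0\in(0,\frac12]$ such that, if $\ell\le\ell_0$, $t\ge0$, $h$ is $C^1$, and $f_0+t\|\cdot\|_\infty+h$ is convex on $\mathbb B(0;\ell)$, then $\operatorname{osc}_\ell\nabla h\ge c_0\ell^\gamma$.

*Proof.* Choose rationals $\eta\in(\gamma_n,\gamma)$ and $0<\varepsilon<\min\{\eta/2,\gamma-\eta\}$, and put $\eta'=\eta+\varepsilon$. Define the rational $\nu'\in(\nu,1)$ by
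$$\frac{\nu'}{1-\nu'}=\frac{n\eta}{1-\eta}.$$

**Step 1: the function on the horn.** Suppose first that $n\ge2$. Write $s=x_1$ and
$$b_j=\tfrac12(1-\eta')+(j-1)\eta,\qquad\omega_j=s^{b_j}\qquad(1\le j\le n+1).$$
For small $s_0$, define
$$\mathcal H_C=\{x:\ 0<s\le s_0,\ |x_j|\le C\omega_j\omega_{j+1}\text{ for }2\le j\le n\}.$$

Let $T$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries $\vartheta\in(2\cos\frac\pi n,\,2\cos\frac\pi{n+1})$. It has a negative eigenvalue. Deleting either its first or its last row and column leaves a positive definite matrix. Set
$$\varphi(x)=\frac{\vartheta s^{1+\eta'}}{\eta'(1+\eta')}-\frac{s^\varepsilon}{\varepsilon}x_2+\frac12\sum_{i,j\ge2}T_{ij}\frac{x_ix_j}{\omega_i\omega_j}.$$

On $\mathcal H_C$ we have $|x_j|/\omega_j\le C\omega_{j+1}$ for $j\ge2$. Since $T$ is tridiagonal, $\nabla\varphi$ is bounded. The last two terms of $\varphi$ are $O(s^{1+2\eta})=o(s^{1+\eta'})$, and each differentiation in $s$ costs a factor $O(1/s)$. Also $\omega_1\omega_2=s^{1-\varepsilon}$ and $\omega_1\omega_3/s\to0$. It follows that
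$$\big(\omega_i\omega_j\,\partial_i\partial_j\varphi\big)_{i,j}=T+o(1)\qquad\text{on }\mathcal H_C\text{ as }s\to0.\tag{4.1}$$

We claim that, for some $K$ and all $x,x'\in\mathcal H_1$,
$$\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle\ge-K\|x'-x\|^{1+\nu'}.\tag{4.2}$$

If $x_1'/x_1\in[\frac12,2]$, the segment lies in $\mathcal H_C$ for a fixed $C$. Both $T+C'e_1e_1^T$ and $T+C'e_ne_n^T$ are positive definite for large $C'$. So along the segment, $v=x'-x$ satisfies
$$-\nabla^2\varphi[v]\le C''\min\{\|v\|^2/\omega_1^2,\ \omega_{n+1}^2\}\le C''\|v\|^{1+\nu'}\frac{\omega_{n+1}^{1-\nu'}}{\omega_1^{1+\nu'}}=C''s^{\nu'\varepsilon}\|v\|^{1+\nu'}.$$
Taylor's formula gives (4.2).

Otherwise, let $\bar s=\max\{x_1,x_1'\}$. The first term of $\varphi$ contributes at least $c\,\bar s^{1+\eta'}$ to the left side of (4.2). All other contributions are $O(\bar s^{1+2\eta-\varepsilon})=o(\bar s^{1+\eta'})$. This proves (4.2) for small $s_0$.

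If $n=1$, take $s_0=\frac12$, $\mathcal H_1=(0,s_0]$ and $\varphi(s)=-s^{1+\nu'}$. This also satisfies (4.2).

**Step 2: extension.** Let $\phi(v)=\|v\|^{1+\nu'}$ for $\|v\|\le1$, and $\phi(v)=(1+\nu')\|v\|-\nu'$ otherwise. Its gradient is bounded and $\nu$-Hölder. Hence
$$\tilde\varphi(x')=\sup_{x\in\mathcal H_1}\{\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle-K\phi(x'-x)\}$$
is semialgebraic, $\nu$-paraconvex and Lipschitz, say with constant $L_0>0$. By (4.2), it equals $\varphi$ on $\mathcal H_1$. By continuity, $\tilde\varphi(0)=0$.

Put
$$f_0=\psi\circ\max\{0,\ \tilde\varphi+2L_0x_1\}.$$
Here $\psi$ is nondecreasing, piecewise quadratic and $C^1$. It equals the identity up to $L_0s_0/4$ and is constant from $L_0s_0/2$ on. Then (a) holds. Moreover, $f_0+t\|\cdot\|_\infty$ differs from $\varphi$ by a linear function on the part of $\mathcal H_1$ near $0$.

**Step 3: the cost of convexification.** For $n=1$, assertion (b) is now immediate, since $\nu'=\eta<\gamma$.

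For $n\ge2$, choose $\zeta$ with $T[\zeta]<0$. For small $s$, put $v_j=\zeta_js^{b_j}$ and consider the box
$$[s,(1+c)s]\times\prod_{j\ge2}\big[0,\tfrac12s^{b_j+b_{j+1}}\big]\subset\operatorname{int}\mathcal H_1\cap\mathbb B(0;2s).$$
Denote its side lengths by $w_j$. If the constant $c>0$ is small, (4.1) gives $\nabla^2\varphi[v]\le-c_1<0$ near this box.

Take $s=\ell/2$. By convexity, every sufficiently fine mollification $\bar h$ of $h$ has $\nabla^2\bar h[v]\ge c_1$ on the box. Integrating in $x_i$ or in $x_j$ bounds the modulus of the average of $\partial_i\partial_j\bar h$ by $\operatorname{osc}_\ell\nabla h/\max\{w_i,w_j\}$. Therefore
$$c_1\le\operatorname{osc}_\ell\nabla h\cdot\Big(\sum_j|v_j|w_j^{-1/2}\Big)^2\le Cs^{-\eta'}\operatorname{osc}_\ell\nabla h.$$
Since $\eta'<\gamma$, assertion (b) follows. ∎

**Lemma 4.2 (Bregman growth controls the gradient).** Let $h$ be convex and $C^1$ on $\mathbb B(0;R)$, with $D_h(0,x)\le G\|x\|^{1+\theta}$ there and $0<\theta\le1$. Then $\operatorname{osc}_\ell\nabla h\le8G\ell^\theta/\theta$ for $\ell\le R/2$.

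*Proof.* Subtract the tangent plane at $0$. Since $\frac d{dt}\big(h(tx)/t\big)=D_h(0,tx)/t^2$, integration gives $0\le h(x)\le G\|x\|^{1+\theta}/\theta$. Convexity then gives $\|\nabla h(x)\|\le4G\|x\|^\theta/\theta$ for $\|x\|<R/2$. ∎

## 5 Optimal growth exponent and tube width

### 5.1 The growth exponent

**Theorem 5.1 (Optimal Bregman growth).** Let $0<\nu<1$ and $1\le m\le n$.

- **(a)** Let Assumption 1.1 hold, let $f$ be definable and $\nu$-paraconvex, and let $\mathcal X^*$ be a compact $C^3$ submanifold of codimension $m$. For every $0<\theta<\gamma_m$, some kernel for (1.1) satisfies (1.2).
- **(b)** For every $\theta\in(\gamma_m,1]$, there is a problem as in (a), with $f$ semialgebraic and Lipschitz, for which no kernel satisfies (1.2) with exponent $\theta$.

*Proof.* (a) Let $S$ be a closed ball containing $\mathcal X$ in its interior. Near each point of $\mathcal X^*$, choose normal coordinates
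$$\Xi(u,z)=\zeta(u)+\sum_{i=1}^mz_i\mathbf n_i(u).$$
Here $\zeta$ is a graph parametrization of $\mathcal X^*$, and the orthonormal normal frame is obtained by Gram–Schmidt. The map $\Xi$ is a definable local $C^2$ diffeomorphism. Near the other points of $S$, use affine coordinates on neighborhoods at positive distance from $\mathcal X^*$.

Apply Theorem 3.2 to $f\circ\Xi$ with $\gamma=\theta$, and compose the result with $\Xi^{-1}$. This gives finitely many open sets covering $S$ and $C^1$ functions $h_i$ on them, with $h_i$ and $f+h_i$ locally weakly convex.

Take a subordinate smooth partition of unity $(\chi_i)$ near $S$, with compact supports. In the sense of distributions,
$$\nabla^2(\chi_ih_i)=\chi_i\nabla^2h_i+\nabla\chi_i\nabla h_i^T+\nabla h_i\nabla\chi_i^T+h_i\nabla^2\chi_i.\tag{5.1}$$
So for large $C$, the function $h=\sum_i\chi_ih_i+C\|\cdot\|^2$ is strongly convex and $C^1$ on $\mathbb R^n$, hence Legendre, and $f+h$ is convex on $S$.

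Let $y\in\mathcal X^*$, let $e$ be a unit normal at $y$, and put $\psi(t)=h(y+te)$. By (3.3), $|\psi'(t)-\psi'(0)|\le Ct^\theta$ for small $t>0$, uniformly in $y$ and $e$. Thus
$$D_h(y,y+te)=\int_0^t\big(\psi'(t)-\psi'(t')\big)\,dt'\le2Ct^{1+\theta}.$$
Away from $\mathcal X^*$, compactness gives the same bound with a larger constant.

(b) Fix $\gamma\in(\gamma_m,\theta)$. Take $f_0$ from Proposition 4.1 in dimension $m$, and put $f_1=f_0+\|\cdot\|_\infty$. For $(w,z')\in\mathbb R^{n-m+1}\times\mathbb R^{m-1}$, define
$$f(w,z')=f_1(\varsigma(w),z'),\qquad\varsigma(w)=\begin{cases}\|w\|-1,&\|w\|\ge\frac12,\\ \|w\|^2-\frac34,&\|w\|\le\frac12.\end{cases}$$
Let $\mathcal X$ be the closed ball of radius $2$. The function $f$ is semialgebraic, Lipschitz and $\nu$-paraconvex. Its solution set is the sphere $\{\|w\|=1,\ z'=0\}$, of codimension $m$. It is sharp because $|\varsigma(w)|\ge\frac34\big|\|w\|-1\big|$.

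On the affine normal space at $(e_1,0)$, the function $f$ coincides locally with $f_1$, and nearby points project uniquely to $(e_1,0)$. Suppose a kernel satisfies (1.2), and restrict it to this space. Proposition 4.1 and Lemma 4.2 give $c_0\ell^\gamma\le8G\ell^\theta/\theta$ for all small $\ell$, which is impossible. ∎

### 5.2 The initialization tube

**Theorem 5.2 (Optimal tube width).** Let $0<\nu<1$.

- **(a)** Fix a compact convex set $\mathcal X\subset\mathbb R^n$, a definable $\nu$-paraconvex $f_0:\mathbb R^n\to\mathbb R$, and $0<\gamma<\gamma_n$. There are $c>0$ and $\theta\in(0,1]$ with the following property. If $g:\mathbb R^n\to\mathbb R$ is convex and $f=f_0+g$ satisfies Assumption 1.1 with $\mu\le1$, then some kernel satisfies (1.2) with exponent $\theta$ and
$$R_\beta=c\,\beta^{1/\theta}\mu^{1/\gamma}.$$
- **(b)** Let $\gamma_n<\gamma<1$, let $f_0$ be as in Proposition 4.1, and let $\mathcal X$ be the closed unit ball. The function $f=f_0+\sqrt n\,\mu\|\cdot\|_\infty$ satisfies Assumption 1.1 with $\mathcal X^*=\{0\}$ and constant $\mu$. For all sufficiently small $\mu$, every kernel and every pair $(\theta,G)$ satisfying (1.2) give
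$$R_\beta\le C\Big(\frac{\mu}{1-\beta}\Big)^{1/\gamma}\qquad(0<\beta<1),$$
where $C$ depends only on $n$, $\nu$ and $\gamma$. The bound persists if any other valid sharpness constant is used in (1.2) and (1.3).

*Proof.* (a) Fix $\gamma'\in(\gamma,\gamma_n)$. Apply Theorem 3.2 to $(u,z)\mapsto f_0(u+z)$ on a large ball of $\mathbb R^{2n}$, with $m=n$ and exponent $\gamma'$. Call the result $\tilde h$, and set
$$h_u(x)=\tilde h(u,x-u)-\tilde h(u,0)-\langle\nabla_z\tilde h(u,0),x-u\rangle.$$
For $u$ and $x$ in a fixed large neighborhood of $\mathcal X$, the functions $h_u$ and $f_0+h_u$ are convex, and $\|\nabla h_u(x)\|\le C\|x-u\|^{\gamma'}$. The gradients $\nabla h_u$ are uniformly $\theta_0$-Hölder for some $\theta_0\in(0,1]$.

For $R\le1$, take a smooth partition of unity $(\chi_i)$ near $\mathcal X$ with bounded overlap. Choose it with supports in balls $\mathbb B(u_i;R)$ and with $\|D^j\chi_i\|\le CR^{-j}$ for $j=1,2$. By (5.1),
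$$h=\sum_i\chi_ih_{u_i}+C'R^{\gamma'-1}\|\cdot\|^2$$
is a kernel for (1.1), with $C'$ independent of $R$ and $g$.

Put $\theta=\theta_0(1-\gamma/\gamma')$. For $t=\|x-y\|\le R$,
$$\|\nabla h(x)-\nabla h(y)\|\le C\min\{R^{\gamma'},t^{\theta_0}\}+CR^{\gamma'-1}t\le C_1R^\gamma(t/R)^\theta,$$
with $C_1\ge1$. Choose $R=(\mu/C_1)^{1/\gamma}$. Then (1.2) holds with $G=\mu R^{-\theta}$, and $R_\beta=\beta^{1/\theta}R$.

(b) Sharpness follows from $f_0\ge0=f_0(0)$. By Proposition 4.1(a), every valid sharpness constant satisfies $\mu'\le\sqrt n\,\mu$. Put $R=(\mu'/G)^{1/\theta}$.

The tangent plane of $f$ at $\bar x$ takes the value $f_0(\bar x)>0$ at the origin. Convexity of $f+h$ therefore gives $D_h(0,\bar x)\ge f_0(\bar x)$. If $R>1$, then (1.2) gives $D_h(0,\bar x)\le G\le\sqrt n\,\mu$. Hence $R\le1$ for small $\mu$.

Apply Proposition 4.1(b) and Lemma 4.2 with $\ell=\ell_0R$. They give $c_0(\ell_0R)^\gamma\le8\mu'/\theta$. Consequently,
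$$R_\beta^\gamma\le C\mu\,\frac{\beta^{\gamma/\theta}}{\theta}\le\frac{C\mu}{\gamma\log(1/\beta)}\le\frac{C\mu}{\gamma(1-\beta)}.\qquad∎$$

**Remark 5.3 (Comparison with the landscape).** Let $K$ be the paraconvexity constant of $f_0$, and hence of $f$. At a nonoptimal stationary point of (1.1) at distance $d$ from $\mathcal X^*$, paraconvexity and sharpness give $\mu d\le Kd^{1+\nu}$, as in [11]. So no such point lies closer than $(\mu/K)^{1/\nu}$. On the other hand,
$$\frac1{\gamma_n}-\frac1\nu=(n-1)\,\frac{1-\nu}{\nu}.$$
For $n\ge2$, fixed $\beta$ and $\gamma_n<\gamma<\nu$, every tube (1.3) for the problems in Theorem 5.2(b) thus falls short of this radius by a power of $\mu$.

## 6 Concluding remarks

For definable $\nu$-paraconvex problems with a compact $C^3$ solution manifold, the critical exponent in the local Bregman growth condition is $\nu/(\nu+m(1-\nu))$, where $m$ is the codimension. For arbitrary solution sets, the critical exponent of the tube width is $1+n(1-\nu)/\nu$. In the worst case, no choice of kernel improves either one.

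We have not decided whether the endpoint exponents are attained. For singular solution sets, Theorem 5.2(a) gives a positive growth exponent but does not identify the best one. Our kernels are obtained by an existence argument, and their constants depend on the definable function.
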